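# A Note on Graded Modal Logic over Transitive Frames of Small Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazakov and Pratt-Hartmann showed that graded modal satisfiability is in NExpTime over the standard classes of transitive frames, and in NP over the Euclidean ones. We ask how far such bounds extend to other modally definable classes of transitive frames. For every non-empty such class of height at most two, the problem is NP-complete. At height three it can be as hard as its definition permits. We construct a class of partial orders of height at most three, defined by one ordinary modal formula, over which ordinary satisfiability is NP-complete, while graded satisfiability is many-one equivalent to satisfiability in full second-order logic. We also construct such a class which is first-order definable, and for which the two problems are NP-complete and $\Pi^0_1$-complete, respectively. Both lower bounds need only one occurrence of the operator "at most one".

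## I. Introduction

*Graded modal logic* [5] extends ordinary modal logic with operators $\Diamond_{\geq C}$ and $\Diamond_{\leq C}$, which bound the number of accessible worlds satisfying a formula. The cost of these operators is known for every class of frames specified by a combination of reflexivity, seriality, symmetry, transitivity and the Euclidean property. For transitive frames, the position is as follows.

**Theorem 1** (Kazakov and Pratt-Hartmann [10]). *Let $\mathcal K$ be specified by transitivity and any selection of the other four properties. If the frames in $\mathcal K$ are all Euclidean, then graded satisfiability over $\mathcal K$ is NP-complete. Otherwise, it is NExpTime-complete.*

The corresponding problems for ordinary modal logic are NP-complete and PSpace-complete. So, for these classes, counting preserves decidability, and it preserves membership in NP. It is natural to hope that something similar holds for all classes of transitive frames defined by modal axioms. Classes of bounded *height* look especially promising. (The height of a transitive frame is the number of worlds in a longest strictly ascending chain.) The upper bound in [10] is obtained by first reducing the height of a model, and the lower bound uses models whose height grows with the input.

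Transitive Euclidean frames have height at most two, and this alone accounts for the first half of Theorem 1.

**Theorem 2.** *Let $\mathcal K$ be a non-empty class of transitive frames of height at most two, defined by a set of ordinary modal formulas. Then graded satisfiability over $\mathcal K$ is NP-complete, even under binary coding of subscripts.*

The proof is in Section III. Our main results show that no comparable statement holds at height three.

**Theorem 3.** *There is a class of partial orders of height at most three, definable both by one ordinary modal formula and by one first-order sentence, over which ordinary satisfiability is NP-complete and graded satisfiability is $\Pi^0_1$-complete.*

**Theorem 4.** *There is a class of partial orders of height at most three, defined by one ordinary modal formula, over which ordinary satisfiability is NP-complete and graded satisfiability is many-one equivalent to satisfiability in full second-order logic.*

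Both are proved in Section IV. In each case, satisfiable ordinary formulas have models of polynomial size. In each case, too, hardness holds for formulas $\rho\wedge\phi$, where $\phi$ is ordinary and $\rho$ is the fixed formula

$$\rho:=\Box\big(\Diamond\Box c_0\wedge\Diamond\Box\neg c_0\ \to\ \neg\Diamond_{\leq 1}\Box\neg c_0\big).$$

These gaps are the largest possible. Ordinary satisfiability is NP-hard over every non-empty class. By the standard translation, graded satisfiability is in $\Pi^0_1$ over a class defined by a first-order sentence, and reduces to second-order satisfiability over a class defined by a modal formula. By Theorem 2, the height cannot be lowered either.

The construction rests on the following idea. Our axioms impose a first-order theory on the maximal worlds of a frame, but they apply only to worlds that pass a certain test. An ordinary formula remains true when maximal worlds with the same valuation are merged, and a merged world fails the test. We give every existential requirement infinitely many witnesses. After merging, each requirement therefore has a witness which raises no further requirements, and this yields small models. The formula $\rho$ says that every relevant world passes the test, and so brings the whole theory into force. For Theorem 4, one further axiom, which is trivial to satisfy in finite frames, makes a definable family of sets generate an ultrafilter. We show that this suffices to force true power sets.

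The undecidability results that we know for counting along transitive relations use several relations [9], [11], or count predecessors as well as successors [17]; Bednarczyk, Kieroński and Witkowski [2] complete the classification with converse for the standard classes. Theorems 3 and 4 use one relation in one direction. Two older results are close in spirit. Hemaspaandra [7] found a class with NP-complete satisfiability which becomes undecidable when the universal modality is added. Thomason [16] reduced second-order logic to ordinary modal logic over the frames of a single axiom; there the ordinary problem is itself the hard one. We borrow from Fine [6] the use of three-layered frames to represent families of sets, and condition (C9) below is a variant of his formula $\Diamond\Box p\to\Diamond\Box(p\wedge q)\vee\Diamond\Box(p\wedge\neg q)$. Other debts are recorded where they arise.

## II. Preliminaries

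*Graded formulas* are built from proposition letters using the Boolean connectives and the operators $\Diamond_{\geq C}$ and $\Diamond_{\leq C}$, with $C$ written in binary. A *frame* is a non-empty set $W$ of worlds with a binary relation $R$, and a *model* is a frame with a valuation. We write $R(w)$ for the set of successors of $w$. The formula $\Diamond_{\geq C}\phi$ (respectively, $\Diamond_{\leq C}\phi$) is true at $w$ if $\phi$ is true at no fewer (no more) than $C$ worlds of $R(w)$. We put $\Diamond=\Diamond_{\geq1}$ and $\Box=\neg\Diamond\neg$. A formula with no other modal operators is *ordinary*.

A formula is *satisfiable over* a class $\mathcal K$ if it is true at some world of a model whose frame is in $\mathcal K$. A set of ordinary formulas *defines* the class of frames on which they are true at all worlds under all valuations. Such classes are closed under generated subframes and bounded morphic images [3].

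In a transitive frame, $v$ is a *strict successor* of $w$ if $wRv$ but not $vRw$. The *clique* of $w$ consists of $w$ and all $v$ with $wRv$ and $vRw$. The *height* is the greatest number of worlds in a sequence in which each is a strict successor of the one before. It exceeds by one the depth used in [10]. A frame is *rooted* if it is generated by one world.

## III. Frames of height two

In this section we prove Theorem 2. Fix a class $\mathcal K$ as in that theorem. We need only consider rooted, transitive frames of height at most two.

In such a frame $\mathfrak F$, every world of the root clique sees every world outside it. Each other clique is either a *dead end* (one world with no successors) or a *live clique* (whose worlds see exactly the worlds of that clique). Let $a(\mathfrak F)$ be the number of reflexive worlds in the root clique, $b(\mathfrak F)$ the number of dead ends, and $s(\mathfrak F)$ the multiset of cardinalities of the live cliques. Write $\mathfrak G\preceq\mathfrak F$ if:

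1. $a(\mathfrak G)\le a(\mathfrak F)$ and $b(\mathfrak G)\le b(\mathfrak F)$;
2. some injection from $s(\mathfrak G)$ to $s(\mathfrak F)$ decreases no entry;
3. $\min s(\mathfrak G)\le\min s(\mathfrak F)$, where $\min\emptyset=0$;
4. each of $a$, $b$, $|s|$ is zero for $\mathfrak G$ exactly when it is zero for $\mathfrak F$.

For $t\geq 1$, the *$t$-profile* of a finite frame lists $a$, $b$ and, for $1\le j\le t$, the number of live cliques $Q$ with $\min(|Q|,t)=j$.

**Lemma 1.** *If $\mathfrak G\preceq\mathfrak F\in\mathcal K$, then $\mathfrak G\in\mathcal K$. Moreover, for some $t$, membership of a finite frame in $\mathcal K$ can be decided in polynomial time from its $t$-profile, written in binary.*

*Proof.* Map the root clique of $\mathfrak F$ onto that of $\mathfrak G$, and the dead ends onto the dead ends. Map each live clique in the range of the injection onto its partner, and every other live clique onto a smallest live clique of $\mathfrak G$. This is a surjective bounded morphism, which proves the first statement.

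By the lemmas of Dickson and Higman [8], $\preceq$ is a well-quasi-order on finite frames. Hence there are finite frames $\mathfrak G_1,\dots,\mathfrak G_l$ such that a finite $\mathfrak F$ lies outside $\mathcal K$ exactly when some $\mathfrak G_i\preceq\mathfrak F$. Let $t$ bound their sizes. Whether $\mathfrak G_i\preceq\mathfrak F$ depends only on the $t$-profile of $\mathfrak F$ with its entries truncated at $t$. So a finite table decides membership. ∎

**Lemma 2.** *A graded formula satisfiable over $\mathcal K$ is satisfiable at the root of a frame in $\mathcal K$ of at most exponential size.*

*Proof.* Let $\phi$ have $n$ subformulas, let $C\geq1$ exceed all its subscripts, and let $\phi$ be true at the root $w$ of a model over $\mathcal K$. Call $Y\subseteq X$ a *sample* of $X$ if, for each subformula, $Y$ contains either all, or at least $C$, of the worlds of $X$ satisfying it. Every set has a sample of size at most $nC$.

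Choose a sample of $R(w)$. Add $w$ and, where they exist, a dead end and a world from a live clique of least cardinality. Then add a sample of each clique met so far. The resulting set $W'$ has at most $(nC+3)(nC+1)$ elements. For $v\in W'$, the set $R(v)\cap W'$ is a sample of $R(v)$. By induction, restriction to $W'$ preserves the truth-values of all subformulas. The restricted frame is $\preceq$ the original, and so lies in $\mathcal K$. ∎

To compress these models we use a theorem of Eisenbrand and Shmonin [4], as is usual for logics with counting (cf. [12], [15]). It states that if $X\subseteq\mathbb Z^d$ is finite, with entries of absolute value at most $m\geq 1$, then every non-negative integer combination of $X$ is such a combination of at most $2d\log_2(4dm)$ members of $X$.

*Proof of Theorem 2.* Take the model given by Lemma 2. Assign to each world the 0–1 vector recording which subformulas it satisfies, followed by an entry 1. In each clique, the sum of these vectors is a combination of polynomially many of them. Replace the worlds of the clique by the corresponding numbers of copies of polynomially many of its worlds. Neither the size of the clique nor its count for any subformula changes.

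Next, assign to each non-root clique the vector of its counts for the subformulas, followed by its contribution to the $t$-profile. The entries are at most exponential, so the sum of these vectors is again a combination of polynomially many of them. Replace the non-root cliques by copies accordingly.

By induction on subformulas, every copy of a world satisfies the same subformulas as its original, since it sees the same counts. Thus $\phi$ still holds somewhere in the root clique. The $t$-profile is unchanged, so the frame is in $\mathcal K$. With multiplicities in binary, the model has a description of polynomial length. From such a description we can evaluate $\phi$ and compute the $t$-profile in polynomial time. Membership in NP follows by Lemma 1, and hardness is inherited from propositional logic. ∎

## IV. Frames of height three

We now prove Theorems 3 and 4. Section IV-A shows how modal formulas can speak about families of sets. Section IV-B defines the two frame classes. Section IV-C gives the upper bound for ordinary formulas, and Section IV-D the lower bounds for graded formulas.

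### A. Hypergraphs inside frames

We begin with the axioms

$$p\to\Diamond p,\qquad\Diamond\Diamond p\to\Diamond p,\qquad\neg\big(p\wedge\Diamond(\neg p\wedge\Diamond(p\wedge\Diamond\neg p))\big).\tag{1}$$

On a reflexive, transitive frame, the third can be refuted exactly when there is a clique with at least two worlds or a strict chain of four. So (1) defines the partial orders of height at most three. All frames are henceforth of this kind, and we write $\le$ for $R$.

A *leaf* is a maximal world, and $L(w)$ is the set of leaves $v\geq w$. The *edges at* $w$ are the sets $L(v)$ with $v\ge w$. We call $w$ *rich* if some edge at $w$ is neither a singleton nor $L(w)$. In a rooted frame, only the root can be rich.

Write $\mathsf E\pi$ for $\Diamond\Box\pi$. For propositional $\pi$, this is true at $w$ exactly when some member of $L(w)$ satisfies $\pi$. Given $w$ and a valuation, let $\|p\|$ be the set of members of $L(w)$ satisfying $p$. Put

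$$\begin{aligned}
\mathrm{sep}(p_1,\dots,p_k)&:=\bigwedge_i\mathsf Ep_i\wedge\bigwedge_{i<j}\neg\mathsf E(p_i\wedge p_j),\\
[p_1,\dots,p_k]&:=\Diamond\Big(\bigwedge_i\mathsf Ep_i\wedge\neg\mathsf E\neg\bigvee_ip_i\Big).
\end{aligned}$$

The first says that the sets $\|p_i\|$ are non-empty and disjoint. The second says that some edge meets each of them and is included in their union. Our next axiom is

$$\mathsf Eq\wedge\Diamond(\neg\mathsf Eq\wedge\mathsf Ep\wedge\mathsf E\neg p)\wedge\mathrm{sep}(p_1,p_2,p_3)\to[p_1,p_2,p_3].\tag{2}$$

Its first two conjuncts can be made true exactly at rich worlds, and they share no letters with the rest. Hence (2) is valid exactly when, at each rich $w$, every three-element subset of $L(w)$ is an edge. For necessity, make the $\|p_i\|$ singletons; for sufficiency, choose an element from each.

Fix $N\ge5$. A *marking* of $w$ is a tuple $(a_0,\dots,a_N)$ of distinct members of $L(w)$, called *markers*, such that:

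- $\{a_i,a_{i+1}\}$ is an edge at $w$ for $1\le i<N$;
- $\{a_0,a_1,a_2,a_3\}$ is an edge at $w$;
- $\{a_0,a_i\}$ is not an edge at $w$ for $1\le i\le N$.

A world with a marking is rich. Define

$$\begin{aligned}
\mathrm{one}(p)&:=\mathrm{sep}(c_0,p)\wedge\neg[c_0,p],\\
\mathrm{mark}&:=\mathrm{sep}(c_0,\dots,c_N)\wedge[c_0,c_1,c_2,c_3]\wedge\bigwedge_{1\le i<N}[c_i,c_{i+1}]\wedge\bigwedge_{1\le i\le N}\mathrm{one}(c_i).
\end{aligned}$$

Suppose that (2) is valid and $w$ is rich. Then $\mathrm{one}(p)$ holds at $w$ exactly when $\|c_0\|$ and $\|p\|$ are distinct singletons whose union is not an edge. Indeed, if two disjoint non-empty sets have three or more elements between them, then their union includes a triple meeting both, and that triple is an edge.

If $\mathrm{mark}$ holds at $w$, then $w$ is rich, because the edge witnessing $[c_1,c_2]$ has at least two elements and misses $\|c_0\|$. So, given (2), $\mathrm{mark}$ holds exactly when the $\|c_i\|$ are singletons whose elements form a marking. Let $\mathrm{mark}'$ be a copy of $\mathrm{mark}$ in fresh letters $c_i'$. The axiom

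$$\mathrm{mark}\wedge\mathrm{mark}'\to\bigwedge_i\mathsf E(c_i\wedge c_i')\tag{3}$$

then says that no world has two markings.

A *hypergraph* is a tuple $(U,\mathcal E_1,\dots,\mathcal E_N)$, where each $\mathcal E_k$ is a family of subsets of $U$. A world $w$ with marking $(a_0,\dots,a_N)$ determines a hypergraph $\mathfrak H_w$ as follows. Its universe $U$ is $L(w)$ without the markers. A set $e\subseteq U$ belongs to $\mathcal E_k$ if

$$L(v)=e\cup\{a_i\mid 0\le i\le N,\ i\ne k\}$$

for some $v\ge w$. We then say that $v$ *carries* this member of $\mathcal E_k$. A world carries at most one member of at most one family. An element $x\in U$ is *sharp* if $\{a_0,x\}$ is not an edge at $w$. This is the test mentioned in Section I.

We describe hypergraphs in a small auxiliary language. A *term* is a Boolean combination of set variables and individual variables, and denotes a subset of $U$; an individual variable $x$ denotes $\{x\}$. A *condition* is a Boolean combination of statements

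$$t\neq\emptyset\qquad\text{and}\qquad\text{“some }e\in\mathcal E_k\text{ satisfies }\beta\text{”},$$

where $t$ is a term and $\beta$ is a Boolean combination of statements $e\cap t'\neq\emptyset$ for terms $t'$. For example, $x=y$, $\{x,y\}\in\mathcal E_k$ and "every member of $\mathcal E_k$ containing $x$ is included in $X$" are all expressible as conditions.

Regard the variables as fresh proposition letters, and hence terms as propositional formulas. Put $u:=\bigwedge_i\neg c_i$. The translation $\gamma^\circ$ of a condition $\gamma$ commutes with the connectives, sends both $t\ne\emptyset$ and $e\cap t\ne\emptyset$ to $\mathsf E(u\wedge t)$, and sends "some $e\in\mathcal E_k$ satisfies $\beta$" to

$$\Diamond\Big(\neg\mathsf Ec_k\wedge\bigwedge_{i\ne k}\mathsf Ec_i\wedge\beta^\circ\Big).$$

Let $\mathrm{ok}_\gamma$ be the conjunction of $\mathrm{mark}$ with $\mathrm{one}(x)\wedge\mathsf E(u\wedge x)$ for every individual variable $x$ of $\gamma$. For a finite set $\Gamma$ of conditions, let $\mathcal K_\Gamma$ be the class defined by the conjunction of (1)–(3) and

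$$\mathrm{ok}_\gamma\to\gamma^\circ\qquad(\gamma\in\Gamma).\tag{4}$$

**Lemma 3.** *A partial order of height at most three is in $\mathcal K_\Gamma$ if and only if, for every world $w$:*

*(a) if $w$ is rich, then every three-element subset of $L(w)$ is an edge at $w$;*

*(b) $w$ has at most one marking;*

*(c) if $w$ has a marking, then each $\gamma\in\Gamma$ holds in $\mathfrak H_w$ for all values of its set variables and all sharp values of its individual variables.*

*Proof.* Parts (a) and (b) were matched with (2) and (3) above. Given these, $\mathrm{ok}_\gamma$ holds at $w$ exactly when the $c_i$ name the marking and each individual variable of $\gamma$ names a sharp element of $U$. In that case $\gamma^\circ$ holds at $w$ exactly when $\gamma$ holds in $\mathfrak H_w$, each set variable $X$ taking the value $\|X\|\cap U$. Every assignment as in (c) arises from some valuation. ∎

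We say that a hypergraph *obeys* $\Gamma$ if it satisfies each member of $\Gamma$ under all assignments.

**Lemma 4.** *Let $\delta$ be a condition. The formula $\rho\wedge\mathrm{ok}_\delta\wedge\delta^\circ$ is satisfiable over $\mathcal K_\Gamma$ if and only if some hypergraph obeys $\Gamma$ and satisfies $\delta$ under some assignment. In the forward direction, the universe of the hypergraph can be taken to be a set of worlds of the given model.*

*Proof.* Let the formula hold at $w$. Then $w$ has a marking, and $\delta$ holds in $\mathfrak H_w$ under some assignment. By Lemma 3, it suffices to show that every $x\in U$ is sharp. Suppose that $L(v)=\{a_0,x\}$ with $v\ge w$. Then $v\neq w$, so the strict successors of $v$ are leaves, and $R(v)=\{v,a_0,x\}$. Of these worlds, only $x$ satisfies $\Box\neg c_0$. Since $\mathsf Ec_0\wedge\mathsf E\neg c_0$ holds at $v$, this contradicts $\rho$.

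Conversely, let $\mathfrak H=(U,\mathcal E_1,\dots,\mathcal E_N)$ be given. Take as leaves the elements of $U$ and new points $a_0,\dots,a_N$. For each of the following sets, add a world whose strict successors are the elements of that set:

- every set of three leaves;
- the pairs $\{a_i,a_{i+1}\}$ for $1\le i<N$, and the set $\{a_0,a_1,a_2,a_3\}$;
- the sets $e\cup\{a_i\mid i\ne k\}$ for $1\le k\le N$ and $e\in\mathcal E_k$.

Finally, add a root $w$ below everything.

Since $N\ge5$, the edges of sizes two and four are just those in the second item. Thus $(a_0,\dots,a_N)$ is a marking. In any marking $(d_0,\dots,d_N)$, the pairs force $(d_1,\dots,d_N)$ to be $(a_1,\dots,a_N)$ or its reverse. The edge of size four excludes the reverse and gives $d_0=a_0$. So the marking is unique, $\mathfrak H_w=\mathfrak H$, and every element of $U$ is sharp. By Lemma 3, the frame is in $\mathcal K_\Gamma$.

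Make $c_i$ true only at $a_i$, and interpret the variables of $\delta$ by a satisfying assignment. Then $\mathrm{ok}_\delta\wedge\delta^\circ$ holds at $w$. A world which sees $a_0$ and another leaf sees at least two other leaves, so $\rho$ holds as well. ∎

### B. The frame classes

Let $\tau$ be a first-order sentence in a finite relational signature which includes a binary predicate $B$. All arities lie between $1$ and some $r\ge2$. By Skolemizing and replacing each function by a new predicate for its graph, we may assume that $\tau$ is

$$\forall z_1\cdots z_m\,\theta\ \wedge\bigwedge_{P\in\Delta}\forall z_1\cdots z_{k-1}\exists z_k\,P(z_1,\dots,z_k).\tag{5}$$

Here $\theta$ is quantifier-free, $\Delta$ is a set of predicates, and $k$ is the arity of $P$. The models of the original sentence are exactly the reducts of the models of (5).

We use hypergraphs with families $\mathcal S_0,\dots,\mathcal S_r$, $\mathcal Q$ and $\mathcal B$, a family $\mathcal R_P$ for every predicate $P$, and a family $\mathcal W_P$ for every $P\in\Delta$. This fixes $N\ge5$. We employ the following terminology.

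- An element $x$ has *sort* $i$ if $\{x\}\in\mathcal S_i$.
- We write $x\approx y$ if some member of $\mathcal Q$ contains both $x$ and $y$.
- A *block* is a tuple $(x^1,\dots,x^r)$ in which each $x^i$ has sort $i$ and $x^1\approx x^i$.
- For $P\in\Delta$ of arity $k$, a *request* is a set $g=\{x_1,\dots,x_{k-1}\}$ with $x_i$ of sort $i$. A *reply* to $g$ is a member of $\mathcal W_P$ which properly includes $g$.

Given a quantifier-free formula $\chi(z_1,\dots,z_n)$, let $\chi^*$ be the following condition on blocks $\bar x_1,\dots,\bar x_n$: read $z_j=z_l$ as $x_j^1=x_l^1$, and read $P(z_{j_1},\dots,z_{j_k})$ as $\{x_{j_1}^1,\dots,x_{j_k}^k\}\in\mathcal R_P$.

Consider the conditions below. There is a copy of (C5)–(C7) for each $P\in\Delta$, with $k$ the arity of $P$. The elements of $g$ are individual variables.

- **(C1)** The element $x$ has exactly one sort.
- **(C2)** Some member of $\mathcal Q$ contains $x$. If $x\approx y$, then every member of $\mathcal Q$ containing $x$ contains $y$.
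- **(C3)** If $x\approx y$, and $x$ and $y$ have the same non-zero sort, then $x=y$.
- **(C4)** If $\bar x_1,\dots,\bar x_m$ are blocks, then $\theta^*$ holds.
- **(C5)** If $g$ is a request, then it has a reply.
- **(C6)** If some reply to the request $g$ contains $y\notin g$, and $y\approx z$ with $z$ of sort $k$, then $g\cup\{z\}\in\mathcal R_P$.
- **(C7)** If some reply to the request $g$ is included in $X$, and $y\notin g$, then some reply to $g$ is included in $X\setminus\{y\}$.
- **(C8)** If $x$ has sort 1, $y$ has sort 2 and $\{x,y\}\in\mathcal R_B$, then every member of $\mathcal B$ containing $x$ contains $y$.
- **(C9)** If $X_1,X_2,X_3$ are pairwise disjoint and some member of $\mathcal B$ is included in $X$, then, for some $i$, a member of $\mathcal B$ is included in $X\setminus X_i$.

Let $\mathcal K_\tau$ be the class $\mathcal K_\Gamma$ obtained from (C1)–(C7), and $\mathcal K_\tau^+$ the class obtained from (C1)–(C9). Each is defined by one ordinary formula, and each contains the reflexive singleton.

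**Lemma 5.** *The class $\mathcal K_\tau$ is defined by a first-order sentence. Membership of a finite frame in $\mathcal K_\tau$ or $\mathcal K^+_\tau$ is decidable in polynomial time.*

*Proof.* Quantification over edges is quantification over worlds. So the requirements of Lemma 3 are first-order, except where set variables occur. In (C7) it is enough to let $X$ range over the replies to $g$. This proves the first statement.

A finite hypergraph obeys (C9) if and only if

$$\text{every member of }\mathcal B\text{ includes a member of }\mathcal B\text{ with at most two elements.}\tag{6}$$

Indeed, a set with at most two elements misses one of any three disjoint sets. Conversely, if a minimal member $e$ of $\mathcal B$ had distinct elements $x_1,x_2,x_3$, then (C9) would fail for $X=e$ and $X_i=\{x_i\}$. Statement (6) is first-order, and the second claim follows. ∎

In a structure $\mathfrak M$ with domain $M$, the *sections* are the sets $B_a=\{b\mid \mathfrak M\models B(a,b)\}$ for $a\in M$. We call $\mathfrak M$ *decisive* if every subset of $M$ includes, or is disjoint from, some section.

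**Lemma 6.** *From a sentence $\eta=\exists z_1\cdots z_n\,\chi$, with $n\geq1$ and $\chi$ quantifier-free, we can compute ordinary formulas $\phi_\eta$ and $\phi^+_\eta$ with the following properties.*

*(i) $\rho\wedge\phi_\eta$ is satisfiable over $\mathcal K_\tau$ if and only if $\tau\wedge\eta$ has a model.*

*(ii) If $\rho\wedge\phi^+_\eta$ is satisfiable over a frame in $\mathcal K^+_\tau$, then $\tau\wedge\eta$ has a decisive model no larger than that frame.*

*(iii) If $\tau\wedge\eta$ has a model whose sections form a base of an ultrafilter on its domain, then $\rho\wedge\phi^+_\eta$ is satisfiable over $\mathcal K^+_\tau$.*

*Proof.* Let $\delta$ be the condition stating that:

- $Y_0,\dots,Y_r$ are pairwise disjoint, and every member of $\mathcal S_i$ is included in $Y_i$;
- every member of $\mathcal Q$ meets each of $Y_1,\dots,Y_r$;
- $\bar x_1,\dots,\bar x_n$ are blocks satisfying $\chi^*$.

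Let $\delta^+$ state in addition that $\mathcal B$ is non-empty and that all its members meet $Y_1$. Put $\phi_\eta=\mathrm{ok}_\delta\wedge\delta^\circ$, and define $\phi_\eta^+$ from $\delta^+$ in the same way. By Lemma 4, we may argue about hypergraphs.

*From hypergraphs to structures.* Suppose that a hypergraph obeys (C1)–(C7) and satisfies $\delta$. By (C1), $Y_i$ is exactly the set of elements of sort $i$. By (C2) and $\delta$, the family $\mathcal Q$ partitions $U$, which is non-empty. By (C3) and $\delta$, each class $a\in\mathcal Q$ has exactly one element $a^i$ of each sort $i\geq1$. So the blocks correspond to the classes.

Let $\mathfrak M$ have domain $\mathcal Q$, and let $P(a_1,\dots,a_k)$ hold when $\{a_1^1,\dots,a_k^k\}\in\mathcal R_P$. Then $\delta$ gives $\eta$, and (C4) gives the first conjunct of (5). Now let $P\in\Delta$ and $a_1,\dots,a_{k-1}\in\mathcal Q$. By (C5), the request $g=\{a_1^1,\dots,a_{k-1}^{k-1}\}$ has a reply, which contains some $y\notin g$. If $b$ is the class of $y$, then (C6) gives $P(a_1,\dots,a_{k-1},b)$. Hence $\mathfrak M\models\tau\wedge\eta$.

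Suppose further that (C8), (C9) and $\delta^+$ hold, and let $A\subseteq\mathcal Q$. Apply (C9) with

$$X=U,\qquad X_1=Y_1,\qquad X_2=\{b^2\mid b\in A\},\qquad X_3=\{b^2\mid b\notin A\}.$$

We obtain $e\in\mathcal B$ missing some $X_i$. By $\delta^+$, the set $e$ contains some $a^1$, so $i\ne1$. By (C8), it contains $b^2$ for every $b\in B_a$. Thus $B_a$ is disjoint from $A$ or included in $A$. This proves (ii) and half of (i).

*From structures to hypergraphs.* Let $\mathfrak M\models\tau\wedge\eta$, and put $U=M\times\{1,2,\dots\}$. Let the $\mathcal S_i$ consist of singletons, so that $(a,i)$ has sort $i$ if $i\le r$, and sort 0 otherwise. Let $\mathcal Q$ consist of the sets $\{a\}\times\{1,2,\dots\}$. Let $\mathcal R_P$ consist of the sets $\{(a_1,1),\dots,(a_k,k)\}$ such that $P(a_1,\dots,a_k)$ holds. Let $\mathcal W_P$ consist of the sets

$$\{(a_1,1),\dots,(a_{k-1},k-1)\}\cup(\{b\}\times J),$$

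where $P(a_1,\dots,a_{k-1},b)$ holds and $J$ is an infinite set of integers greater than $r$. Conditions (C1)–(C6) and the satisfiability of $\delta$ follow directly from these definitions. Condition (C7) holds because $J$ remains infinite when one element is removed. Taking $\mathcal B=\emptyset$ completes (i).

For (iii), let the sections form a base of the ultrafilter $\mathcal U$. Call $A\subseteq M$ *large* if $\{B_a\mid a\in A\}$ is a base of $\mathcal U$. Let $\mathcal B$ consist of the sets

$$e(A,C)=(A\times\{1\})\cup(C\times\{2\}),$$

where $A$ is large and $B_a\subseteq C\subseteq M$ for all $a\in A$. Then $e(M,M)\in\mathcal B$, and both $\delta^+$ and (C8) hold.

To verify (C9), let $e(A,C)\in\mathcal B$ be included in $X$. Enlarging $X_3$, we may assume that $X_1,X_2,X_3$ partition $U$. Since $C\in\mathcal U$, there is an $i$ such that $C'=\{b\in C\mid(b,2)\in X_i\}$ lies in $\mathcal U$. Put

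$$A_j=\{a\in A\mid B_a\subseteq C',\ (a,1)\in X_j\}\qquad(j=1,2,3).$$

Some $A_j$ is large. For otherwise we could choose, for each $j$, a set $C_j\in\mathcal U$ including no $B_a$ with $a\in A_j$; and then $C'\cap C_1\cap C_2\cap C_3$ would include no $B_a$ with $a\in A$. For this $j$, the set $e(A_j,C')$ belongs to $\mathcal B$ and is included in $X\cap(X_i\cup X_j)$. It therefore misses one of $X_1,X_2,X_3$. ∎

### C. Membership in NP for ordinary formulas

**Lemma 7.** *Fix $\tau$, and let $\mathcal K$ be $\mathcal K_\tau$ or $\mathcal K^+_\tau$. Every ordinary formula $\phi$ satisfiable over $\mathcal K$ is satisfiable over a frame in $\mathcal K$ whose size is polynomial in that of $\phi$.*

*Proof.* Let $\phi$, written with $\Diamond$ only, be true at the root $w$ of a model over $\mathcal K$. Identify leaves which agree on the letters of $\phi$. Then identify the remaining non-root worlds which agree on these letters and see the same leaves. This is a bounded morphism, so we may assume that the model is finite.

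Put $h=N+r$. We select a submodel. To *keep* a world $v$ means to do three things:

- select $v$;
- select $\min(|L(v)|,h+1)$ members of $L(v)$, which also count as kept;
- for each subformula $\Diamond\psi$ such that $\psi$ holds at a strict successor of $v$, keep one such successor.

Since the height is at most three, keeping a world selects polynomially many worlds. If $v\ne w$, it selects only $v$ and members of $L(v)$. We proceed in five stages, omitting Stages 2–4 if $w$ has no marking.

**Stage 1.** Keep $w$, and keep its markers if it has any.

**Stage 2** (only for $\mathcal K^+_\tau$). For each member of $\mathcal B$ carried by a world from Stage 1, keep a world carrying a member of $\mathcal B$ which is included in it and has at most two elements. This is possible by (6).

**Stage 3.** For each sharp $x$ kept in Stages 1 and 2, keep a world carrying a member of $\mathcal Q$ which contains $x$. Let $Z$ be the set of sharp elements kept by the end of this stage. Every element of $Z$, including those just added, lies in a member of $\mathcal Q$ carried by a kept world.

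**Stage 4.** For each $P\in\Delta$ and each request $g\subseteq Z$, keep a world carrying an inclusion-minimal reply to $g$. In addition, for each reply to $g$ carried by a world from Stage 1, keep a world carrying a minimal reply to $g$ included in it. By (C7),

$$\text{the only sharp elements of a minimal reply to }g\text{ are those of }g.\tag{7}$$

So this stage adds no sharp elements.

**Stage 5.** Let $L'$ be the set of leaves kept so far. For each edge $e\subseteq L'$ at $w$ with $|e|\le h$, keep a world $v$ with $L(v)=e$, unless one has been kept already. This adds no leaves.

As $r$ and $h$ are constants, polynomially many worlds are kept. Witnesses for all diamonds are kept, so restriction to these worlds preserves the truth-values of the subformulas of $\phi$. It remains to check (a)–(c) of Lemma 3 for the new frame. Only its root $w$ needs attention.

The leaves of the new frame are the elements of $L'$, and its edges at $w$ are the sets $L(v)\cap L'$ for kept $v$. If such a set has at most $h$ elements, then it equals $L(v)$, by the definition of keeping. Together with Stage 5, this gives:

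$$\text{a subset of }L'\text{ with at most }h\text{ elements is a new edge if and only if it is an old edge.}\tag{8}$$

If $w$ is rich in the new frame, it was rich in the old, so (8) gives (a). By (8) and Stage 1, $w$ has the same markings as before, which gives (b).

Suppose that $w$ has a marking. The new hypergraph has universe $U'=U\cap L'$. The members of its families are the *traces* $e\cap U'$ of the members $e$ carried by kept worlds. By (8), its sharp elements are those of $Z$. Also by (8), a subset of $U'$ with at most $r$ elements belongs to the same families as before. In particular, sorts and the relevant members of the $\mathcal R_P$ are unchanged.

The relation $\approx$ is unchanged on $Z$. For if $x\approx y$ held before, then by (C2) the member of $\mathcal Q$ kept for $x$ contains $y$; and the converse is clear. It follows that (C1)–(C4) still hold for sharp elements. So do (C6) and, in the case of $\mathcal K^+_\tau$, (C8): a trace violating either condition would come from an old member violating it.

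Let $g\subseteq Z$ be a request. If a kept world carries a reply $e$ to $g$, then $e\cap U'$ is a reply in the new hypergraph. For otherwise $e\cap U'=g$; the new edge of this world would then have at most $h$ elements, whence $e=g$. So Stage 4 gives (C5).

For (C7), let $e\cap U'$ be a new reply to $g$, where $e$ is carried by the kept world $v$, and let $y\in Z\setminus g$. We need a new reply included in $e\setminus\{y\}$. The worlds added in Stages 2 and 3 carry no members of $\mathcal W_P$, so there are three cases.

- If $v$ was kept in Stage 1, use the trace of the minimal reply included in $e$ from Stage 4. It omits $y$, by (7).
- If $v$ was kept in Stage 4, then $e$ is a minimal reply to some request $g'\subseteq Z$ for the same $P$. By (7), $g\subseteq g'$. These sets have the same size, so $g=g'$ and $y\notin e$. Use $e\cap U'$ itself.
- If $v$ was kept in Stage 5, then $e\subseteq U'$ and $|e|\le r$. The old hypergraph has a reply included in $e\setminus\{y\}$, and it survives by (8).

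Finally, in the case of $\mathcal K^+_\tau$, we verify (6). For members of $\mathcal B$ carried by worlds from Stage 1, it holds by Stage 2, whose sets are kept in full. Those sets satisfy it trivially. For members from Stage 5, it holds by (8). Thus (C9) holds too. ∎

**Corollary 1.** *For every $\tau$, ordinary satisfiability over each of $\mathcal K_\tau$ and $\mathcal K^+_\tau$ is NP-complete.*

*Proof.* Guess a model of the size given by Lemma 7, and test its frame using Lemma 5. Both classes are non-empty, so both problems are NP-hard. ∎

### D. Hardness for graded formulas

We use unary predicates $\mathit{Zero}$ and $\mathit{Acc}$, a binary predicate $\mathit{Succ}$, and the sentences

$$\eta_n:=\exists z_0\cdots z_n\Big(\mathit{Zero}(z_0)\wedge\bigwedge_{i<n}\mathit{Succ}(z_i,z_{i+1})\wedge\mathit{Acc}(z_n)\Big).$$

*Proof of Theorem 3.* Let $\sigma(x)$ be a $\Sigma_1$-formula of arithmetic defining the halting set. Let $\tau$ be Robinson's arithmetic together with $\forall x(\mathit{Acc}(x)\leftrightarrow\neg\sigma(x))$, written relationally and put in the form (5). If $n$ is outside the halting set, the standard model yields a model of $\tau\wedge\eta_n$. Otherwise Robinson's arithmetic proves $\sigma(n)$, and there is no model. By Lemma 6(i), graded satisfiability over $\mathcal K_\tau$ is $\Pi^0_1$-hard. By Lemma 5 and the standard translation, it reduces to first-order satisfiability, and so is in $\Pi^0_1$. Corollary 1 supplies the rest. ∎

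For Theorem 4 we need a first-order sentence whose decisive models compute power sets correctly. Let $\lambda>\omega$ be a limit ordinal. Call an ultrafilter $\mathcal U$ on a set $I$ *$\lambda$-universal* if every ultrafilter on a set $D\in V_\lambda$ has the form $\{A\subseteq D\mid f^{-1}[A]\in\mathcal U\}$ for some $f:I\to D$.

Such ultrafilters exist. List all the ultrafilters in question as $\mathcal V_j$ on $D_j$, and put $I=\prod_jD_j$. The sets $\{s\in I\mid s_j\in A\}$ with $A\in\mathcal V_j$ have the finite intersection property. Any ultrafilter containing them all is $\lambda$-universal, as witnessed by the projections.

The arguments below apply finitely many theorems of ZFC inside a model, including the recursive clauses for second-order satisfaction in set-sized structures. Fix a finite part $T$ of ZFC which proves them all. For an element $a$ of a model $\mathfrak M$ of $T$, let $\hat a$ be the set of elements that $\mathfrak M$ regards as members of $a$. Say that an ultrafilter $\mathcal V$ of $\mathfrak M$ *decides* a set $X\subseteq M$ if, for some $A\in\hat{\mathcal V}$, the set $\hat A$ is included in $X$ or disjoint from it.

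The first step of the next proof obtains well-foundedness by comparing cardinalities, a device going back to Lindström [13]. The second is a relative of the known fact that some ultrafilter ceases to generate an ultrafilter whenever a real is added [1, §6.2].

**Lemma 8.** *Let $\mathfrak M\models T$. Suppose that, in $\mathfrak M$, $\lambda>\omega$ is a limit ordinal and $\mathcal U$ is $\lambda$-universal. Suppose also that $\mathcal U$ decides every subset of $M$. Then the natural numbers of $\mathfrak M$ are standard. Moreover, whenever $\mathfrak M\models D\in V_\lambda$, every subset of $\hat D$ has the form $\hat a$.*

*Proof.* Let $\mathcal V$ be, in $\mathfrak M$, an ultrafilter on a member of $V_\lambda$, obtained from $\mathcal U$ by the map $f$. Given $X\subseteq M$, choose $A\in\hat{\mathcal U}$ which witnesses that $\mathcal U$ decides the preimage of $X$ under $f$. Then $f[A]$ witnesses that $\mathcal V$ decides $X$. So every such $\mathcal V$ decides every subset of $M$.

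*Step 1.* For each natural number $n$ of $\mathfrak M$, let $D_n$ be $V_{\omega+n}$ as computed in $\mathfrak M$. Let $\kappa_n$ be the true cardinality of $\hat D_n$, which is infinite. We claim that $\kappa_n<\kappa_{n+1}$.

In $\mathfrak M$, take an ultrafilter $\mathcal V$ on $D_n$ all of whose members are equinumerous with $D_n$. Bijections of $\mathfrak M$ give true bijections, so $|\hat A|=\kappa_n$ for all $A\in\hat{\mathcal V}$. Also $\hat{\mathcal V}\subseteq\hat D_{n+1}$. If the claim failed, there would thus be at most $\kappa_n$ sets $\hat A$, each of size $\kappa_n$. By transfinite recursion, pick two previously unused points from each, and put just the first into $X$. Then $\mathcal V$ does not decide $X$, a contradiction.

Since the $\hat D_n$ increase with $n$, the map $n\mapsto\kappa_n$ is strictly increasing. The natural numbers of $\mathfrak M$ are therefore well-ordered, and hence standard. In particular, whatever $\mathfrak M$ regards as finite is finite.

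*Step 2.* Let $\mathfrak M\models D\in V_\lambda$ and $X\subseteq\hat D$. In $\mathfrak M$, let $G\in V_\lambda$ be the group of finite subsets of $D$, with symmetric difference as addition. By Step 1,

$$\pi(s)=|\hat s\cap X|\bmod2$$

defines a homomorphism $\pi:\hat G\to\mathbb Z/2\mathbb Z$.

Neumann's lemma [14] states that no group is a finite union of cosets of subgroups of infinite index. Hence, in $\mathfrak M$, there is an ultrafilter $\mathcal V$ on $G$ containing no such coset. As $\mathcal V$ decides the kernel of $\pi$, there is $A\in\hat{\mathcal V}$ with $\pi$ constant on $\hat A$.

In $\mathfrak M$, let $H$ be the subgroup generated by the elements $s+t$ with $s,t\in A$. Then $A$ lies in a coset of $H$, so $H$ has finite index. By Step 1, this index is truly finite, and each element of $\hat H$ is a truly finite sum of generators. Thus $\pi$ vanishes on $\hat H$, and is constant on each of finitely many cosets. Now $d\in X$ exactly when $\pi(\{d\})=1$. So $X$ is a finite union of sets $\{d\in\hat D\mid \mathfrak M\models\{d\}\in s+H\}$. Each of these has the form $\hat a$, and therefore so does $X$. ∎

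*Proof of Theorem 4.* We may assume that second-order sentences have only relation variables and no non-logical symbols, since such symbols can be quantified existentially. Let $\tau$ be the form (5) of the conjunction of $T$ with the following statement.

> There are a limit ordinal $\lambda>\omega$ and a $\lambda$-universal ultrafilter $\mathcal U$ such that: $B(a,b)$ holds exactly when $a\notin\mathcal U$ or $b\in a$; the predicates $\mathit{Zero}$ and $\mathit{Succ}$ describe zero and successor on $\omega$; and $\mathit{Acc}(n)$ holds exactly when $n$ codes a second-order sentence true on some non-empty domain $D\in V_\lambda$.

Let $\xi$ be a second-order sentence with code $n$. We show that $\xi$ is satisfiable if and only if $\rho\wedge\phi^+_{\eta_n}$ is satisfiable over $\mathcal K^+_\tau$.

Suppose that $\xi$ is true on a domain $D$. Choose a limit ordinal $\lambda>\omega$ with $D\in V_\lambda$, and a $\lambda$-universal ultrafilter $\mathcal U$ on some set $I$. By the reflection theorem, some $V_\kappa$ contains $V_\lambda$, $\lambda$ and $\mathcal U$, satisfies $T$, and agrees with the universe on the set-theoretic formulas in the displayed statement. So $V_\kappa$ expands to a model of $\tau\wedge\eta_n$. Its sections are $V_\kappa$ itself and the members of $\mathcal U$. They form a base of the ultrafilter $\{X\subseteq V_\kappa\mid X\cap I\in\mathcal U\}$. Now apply Lemma 6(iii).

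Conversely, suppose that $\rho\wedge\phi^+_{\eta_n}$ is satisfiable over $\mathcal K^+_\tau$. Lemma 6(ii) gives a decisive model $\mathfrak M$ of $\tau\wedge\eta_n$, with witnesses $\lambda$ and $\mathcal U$. Every section includes $\hat A$ for some $A\in\hat{\mathcal U}$. So $\mathcal U$ decides every subset of $M$, and Lemma 8 applies. By $\eta_n$, $\mathfrak M$ regards $\xi$ as true on some $D\in V_\lambda$. Every finite power of $D$ also belongs to $V_\lambda$ in $\mathfrak M$. Hence the relations on $D$ in $\mathfrak M$ are exactly the true relations on $\hat D$. By induction on subformulas, $\xi$ is true on $\hat D$.

This reduces second-order satisfiability to graded satisfiability over $\mathcal K^+_\tau$. The standard translation gives the reverse reduction, since validity of the defining axiom is a second-order property of a frame. Corollary 1 completes the proof. ∎

The proof also bounds the size of models from below: every model of $\rho\wedge\phi^+_{\eta_n}$ over $\mathcal K^+_\tau$ has at least as many worlds as the smallest model of $\xi$. Taking $\xi$ to say that the domain carries a relation isomorphic to membership on $V_{\omega+\omega}$, we obtain a contrast with the exponential models of [10].

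**Corollary 2.** *Over the class constructed for Theorem 4, every satisfiable ordinary formula has a model of polynomial size, but some satisfiable graded formula has no model with fewer than $\beth_\omega$ worlds.*

## V. Conclusion

We have determined the height up to which the NP bound of Kazakov and Pratt-Hartmann extends to all modally definable classes of transitive frames. At height two, graded satisfiability is NP-complete for every non-empty such class. At height three, there are classes defined by one axiom, with NP-complete ordinary satisfiability, for which a single occurrence of $\Diamond_{\le1}$ raises the complexity to the general upper limit. That limit is $\Pi^0_1$ for classes defined by a first-order sentence, and second-order satisfiability otherwise. Any general theorem transferring decidability from ordinary to graded modal logic over transitive frames must therefore assume more than finite axiomatizability, bounded height, first-order definability and polynomial-size models.
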